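\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf On the Critical Dimension of Cyclic and Truncated BB-like Step Sizes for Convex Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barzilai-Borwein (BB)-like step sizes often look superlinear on small problems and only linear on large ones. We study this transition for strictly convex quadratics whose Hessian has $n\ge2$ distinct eigenvalues. We first treat cyclic steepest descent, which uses each step size $\ell$ times, and a restarted BB variant of it. For every such Hessian and almost every starting point, we prove that the R-order exceeds one if and only if $n<2\ell$. This is the threshold predicted by the simplified model of Dai and Fletcher. Below it, the order per cycle is a constant that depends only on $n$ and $\ell$. We then treat all rules that choose a scalar between Xu's LEFT and RIGHT scalars of one of the last $m$ secant pairs. Suppose that the chosen scalar receives a uniform random relative error of size $\varepsilon\sin^2\theta$, where $\theta$ is the secant angle and $\varepsilon>0$ is arbitrarily small. If $n>2m+2$ and no eigencomponent vanishes in the start-up phase, convergence is then almost surely at best linear. The same holds under deterministic rounding for almost every spectrum. This covers the perturbed ML and MR methods for all $n\ge7$.
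\end{abstract}

\section{Introduction}\label{sec:intro}
Let $A$ be symmetric positive definite. We minimize $f(\x)=\frac12\x^{\T}A\x-\mathbf b^{\T}\x$ by the iteration
\begin{equation}\label{eq:gd}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k),\qquad k\ge1,
\end{equation}
so that $\g_{k+1}=(I-\alpha_k^{-1}A)\g_k$. In terms of the Rayleigh quotients
\[
R_1(\g)=\frac{\g^{\T}A\g}{\g^{\T}\g}\quad\text{and}\quad R_2(\g)=\frac{\g^{\T}A^2\g}{\g^{\T}A\g},
\]
the scalars of Barzilai and Borwein \cite{BB} are $\alpha_k^{BB1}=R_1(\g_{k-1})$ and $\alpha_k^{BB2}=R_2(\g_{k-1})$. Both can be computed from the secant pair $(\x_k-\x_{k-1},\,\g_k-\g_{k-1})$.

Recently, Xu \cite{Xu} widened the range of these scalars. With $\theta_k=\angle(\g_{k-1},A\g_{k-1})$, the LEFT and RIGHT scalars of that paper can be written as
\begin{equation}\label{eq:LR}
\alpha_k^{L}=(1-\sin\theta_k)\,\alpha_k^{BB2},\qquad \alpha_k^{R}=(1+\sin\theta_k)\,\alpha_k^{BB2}.
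\end{equation}
They enclose both BB scalars. Their truncated versions are
\begin{equation}\label{eq:MLMR}
\alpha_k^{ML}=\max\{\alpha_{k-1}^{BB1},\alpha_k^L\},\qquad \alpha_k^{MR}=\min\{\alpha_{k-1}^{BB2},\alpha_k^R\}.
\end{equation}
In the experiments of \cite{Xu}, the MR method looks almost superlinear in dimension ten and loses its advantage as the dimension grows. That paper ends by asking for the cause.

A similar loss occurs throughout this family of methods. Dai and Fletcher \cite{DF} observed a transition from superlinear to linear convergence at a dimension that depends on the method. They predicted it with simplified recurrences in which only the dominant terms are kept. For cyclic steepest descent (CSD) \cite{FMMR}, which repeats each exact step size $\ell$ times, their model predicts superlinear behavior for $n<2\ell$ and linear behavior for $n>2\ell$. An account of this model, and of its extensions to Ritz step sizes, is given in \cite{Gu}.

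Less is known about the actual iterations. Li and Wang \cite{LW} classify the trajectories of CSD for two distinct eigenvalues. The BB method is analyzed in two dimensions in \cite{BB} and in three dimensions in \cite{3D}. Li, Jiang and Hong \cite{LJH} show that it fails to be superlinear on an open set of problems in each dimension $n\ge4$, and Yang and Yuan \cite{YY} determine its worst-case linear rate. We know of no earlier theorem that locates the transition for almost every starting point.

In this work, we prove three results. Here $n\ge2$ is the number of distinct eigenvalues of $A$, and the R-order of a trajectory is $\lim_k(-\log\|\g_k\|)^{1/k}$.
\begin{enumerate}
\item If $n\ge2\ell$, then from almost every starting point CSD has no R-order above one. This remains true if the cycle lengths are chosen adaptively in $\{1,\dots,\ell\}$ (Theorem \ref{thm:above}).
\item If $n<2\ell$, then from almost every starting point CSD has R-order exactly $\tau(n,\ell)^{1/\ell}>1$. The constant $\tau(n,\ell)$ depends neither on the eigenvalues nor on the starting point (Theorem \ref{thm:below}).
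\item If $n>2m+2$, every truncation rule of memory $m$ is at best linear once its scalars are slightly perturbed or rounded (Theorem \ref{thm:trunc}). This holds almost surely for random perturbations and for almost every spectrum under rounding, provided no eigencomponent vanishes in the start-up phase. The ML and MR methods have $m=2$.
\end{enumerate}
The first two results hold in exact arithmetic for every spectrum, and they also cover a restarted BB method that needs no line search. They settle the prediction of \cite{DF} for CSD in terms of R-order. For $n\ge 2\ell$ they do not exclude superlinear convergence of order one. The main new tool is that, in logarithmic coordinates, one cycle is an $(n-1)$-to-one map whose Jacobian determinant is the constant $1-2\ell$.

Section \ref{sec:derive} derives the difference equation of a cycle. Section \ref{sec:conv} analyzes it on both sides of $n=2\ell$, and Section \ref{sec:trunc} treats truncated step sizes.

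Throughout, $\|\cdot\|$ is the Euclidean norm and $|E|$ is the Lebesgue measure of a set $E$. The spectrum $\sigma(A)$ consists of $\lambda_1>\dots>\lambda_n>0$, and $\Delta=\min_i(\lambda_i-\lambda_{i+1})$. Each step multiplies the projection of the gradient onto an eigenspace by a scalar. We may therefore take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and this reduction preserves statements about almost every starting point. The components of $\g$ are written $g^{(i)}$.

\section{Derivation of the difference equation}\label{sec:derive}
Fix $\nu\in\{1,2\}$, $\iota\in\{0,1\}$ and a positive number $\beta\notin\sigma(A)$. A \emph{cycle of length $\ell$} starts at a gradient $\G_j$. It takes $\iota$ steps with the scalar $\beta$ and then $\ell$ steps with the scalar $a_j=R_\nu(\G_j)$:
\begin{equation}\label{eq:cycle}
\G_{j+1}=(I-a_j^{-1}A)^{\ell}(I-\beta^{-1}A)^{\iota}\,\G_j,\qquad \G_0=\g_1 .
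\end{equation}
For $\iota=0$, this is CSD if $\nu=1$ and the cyclic minimal gradient method if $\nu=2$. For $\iota=1$, the first step produces a secant pair whose BB1 or BB2 scalar is $a_j$. We call this the restarted BB method. Replacing $\G_j$ by $A^{1/2}\G_j$ turns $\nu=2$ into $\nu=1$, so we assume $\nu=1$.

In Sections \ref{sec:derive} and \ref{sec:conv}, the constants $C$ and those implied by $O(\cdot)$ depend only on $A$, $\ell$ and $\beta$. Constants $D$ may also depend on the starting point. Both may change from line to line. Every gradient $\g_k$ of the $j$th cycle satisfies
\begin{equation}\label{eq:within}
C^{-1}\|\G_{j+1}\|\le\|\g_k\|\le C\|\G_j\| .
\end{equation}

For a gradient $\G$ without zero components, put $z^{(i)}=\log (G^{(i)})^2$. We regard $\z$ as a point of $X=\mathbb R^n/\mathbb R\mathbf 1$, which has dimension $N=n-1$. Define
\[
w_i=\frac{e^{z^{(i)}}}{\sum_h e^{z^{(h)}}},\qquad a(\z)=\sum_i w_i\lambda_i,\qquad c_i=2\iota\log|\lambda_i-\beta| .
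\]
Then \eqref{eq:cycle} becomes $\z_{j+1}=T_\ell(\z_j)$, where
\begin{equation}\label{eq:T}
T_\ell(\z)^{(i)}=z^{(i)}+c_i+2\ell\log|\lambda_i-a(\z)| .
\end{equation}
The map is defined outside the null set on which $a(\z)\in\sigma(A)$.

\begin{property}\label{prop:vol}
Every point of $X$ has exactly $N$ preimages under $T_\ell$, and the Jacobian determinant of $T_\ell$ equals $1-2\ell$. Hence, for every Borel set $E$,
\begin{equation}\label{eq:vol}
|T_\ell^{-1}E|=\frac{n-1}{2\ell-1}\,|E| .
\end{equation}
\end{property}
\begin{proof}
We have $\partial a/\partial z^{(i)}=w_i(\lambda_i-a)$. On $\mathbb R^n$, the Jacobian of \eqref{eq:T} is a rank-one update of the identity, with determinant
\[
1+\sum_i \frac{2\ell}{a-\lambda_i}\,w_i(\lambda_i-a)=1-2\ell .
\]
It fixes the vector $\mathbf 1$, so the determinant on $X$ is the same.

Given $\yy\in X$, put $v_i=\exp(y^{(i)}-c_i)$. The preimages of $\yy$ are the points
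\begin{equation}\label{eq:pre}
z^{(i)}=\log v_i-2\ell\log|\lambda_i-a|,\qquad\text{where}\qquad F(a):=\sum_i v_i(\lambda_i-a)^{1-2\ell}=0 .
\end{equation}
Indeed, $F(a)=0$ says precisely that $a(\z)=a$. The function $F$ increases strictly from $-\infty$ to $+\infty$ on each of the $N$ intervals $(\lambda_{i+1},\lambda_i)$, and it has no zero outside them. The change of variables formula gives \eqref{eq:vol}.
\end{proof}

We describe a state by its \emph{depths} $d_i=\max_h z^{(h)}-z^{(i)}$. Let $\gamma(\z)$ be the second smallest depth, that is, the gap between the two largest coordinates. Set
\[
V(\z)=\sum_i d_i,\qquad \delta(\z)=\dist(a(\z),\sigma(A)),\qquad r(\z)=|\gamma(\z)+\log\delta(\z)| .
\]
Note that $0\le\gamma\le V$ and $|\{V\le R\}|\le CR^N$. The two largest weights $w_i$ are at least $e^{-\gamma}/n$. If $h$ is the index of the largest, then
\begin{equation}\label{eq:near}
\delta\le|a-\lambda_h|\le Ce^{-\gamma}.
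\end{equation}
Thus $r$ is large only when the Rayleigh quotient is much closer to an eigenvalue than \eqref{eq:near} requires. We call this a \emph{resonance}. Along a trajectory we write $V_j,\gamma_j,\delta_j,r_j$ for the values at $\z_j$, and we put $L_j=-\log\|\G_j\|^2$.

\begin{lemma}\label{lem:cycle}
A cycle of length $\ell$ satisfies
\begin{equation}\label{eq:balance}
L_{j+1}-L_j=\gamma_j+O(1),\qquad V_{j+1}-V_j=(2\ell-n)\gamma_j+O(1+r_j).
\end{equation}
\end{lemma}
\begin{proof}
The ratio $\|\G_{j+1}\|^2/\|\G_j\|^2$ is within constant factors of $\sum_i w_i|\lambda_i-a_j|^{2\ell}$. By \eqref{eq:near}, this sum is at most $Ce^{-\gamma_j}$. One of the two largest weights belongs to an eigenvalue at distance at least $\Delta/2$ from $a_j$, so the sum is also at least $e^{-\gamma_j}/C$. This proves the first relation.

At most one eigenvalue is closer than $\Delta/2$ to $a_j$. Therefore $\sum_i\log(G^{(i)})^2$ changes during the cycle by
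\[
2\ell\log\delta_j+O(1)=-2\ell\gamma_j+O(1+r_j).
\]
Since $V=-nL-\sum_i\log(G^{(i)})^2+O(1)$, the second relation follows.
\end{proof}

\begin{remark}
Without its error terms, \eqref{eq:balance} is the kind of balance that underlies the model of \cite{DF}. The error terms cannot simply be dropped. The quantity $r_j$ is unbounded when $n\ge3$, and nothing in \eqref{eq:balance} prevents $\gamma_j$ from staying bounded. Property \ref{prop:vol} will remove both difficulties.
\end{remark}

\begin{lemma}\label{lem:res}
For almost every $\z_0$ there is a constant $D$ with the following property. For every sequence of cycle lengths $\ell_j\in\{1,\dots,\ell\}$, the trajectory is defined for all $j$, and $r_j\le D(j+1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:vol}, preimages of null sets are null. There are countably many finite sequences of lengths, so for almost every $\z_0$ all trajectories are defined.

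We next show that, for $R\ge1$ and $t$ larger than a constant,
\begin{equation}\label{eq:slab}
|\{V\le R,\ r>t\}|\le CR^{N}e^{-t}.
\end{equation}
By \eqref{eq:near}, $r>t$ implies $|a-\lambda_h|<e^{-\gamma-t}$ for some $h$. One of the two largest weights has an index $i\ne h$. Dividing by $w_i\ge e^{-\gamma}/n$ gives
\[
\Big|\lambda_i-\lambda_h+e^{-z^{(i)}}\sum_{i'\ne i}e^{z^{(i')}}(\lambda_{i'}-\lambda_h)\Big|<ne^{-t}.
\]
Normalize $z^{(h)}=0$ and fix all coordinates other than $z^{(i)}$. If $ne^{-t}\le\Delta/2$, this inequality confines $z^{(i)}$ to an interval of length at most $Ce^{-t}$. The other coordinates lie in $[-R,R]$. Fubini's theorem and a sum over $(h,i)$ give \eqref{eq:slab}.

Let $E_t=\{r>t+2N\log(2+V)\}$. Summing \eqref{eq:slab} over dyadic ranges of $2+V$ gives $|E_t|\le Ce^{-t}$. By \eqref{eq:vol}, taking the preimage under any one cycle multiplies measure by at most $N$. Hence, for large $j$, the points $\z_0$ for which some sequence of lengths gives $\z_j\in E_{Kj}$ form a set of measure at most $C(\ell N)^je^{-Kj}$. Choose $K>\log(\ell N)$. By the Borel--Cantelli lemma, for almost every $\z_0$,
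\begin{equation}\label{eq:rj}
r_j\le D+Kj+2N\log(2+V_j)
\end{equation}
for all $j$ and all sequences of lengths. The constant $D$ absorbs the finitely many exceptional initial segments.

Since $\gamma_j\le V_j$, \eqref{eq:balance} and \eqref{eq:rj} give $V_{j+1}\le CV_j+D(j+1)$. Thus $\log(2+V_j)\le D(j+1)$, and \eqref{eq:rj} completes the proof.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Analysis at and above the critical dimension}

\begin{theorem}\label{thm:above}
Let $A$ have $n\ge2\ell$ distinct eigenvalues. For almost every $\x_1$ there is a constant $D$ such that the method \eqref{eq:cycle}, with any sequence of cycle lengths in $\{1,\dots,\ell\}$, satisfies for all $k\ge1$
\[
\|\g_k\|\ge
\begin{cases}
\exp(-Dk^2),& n>2\ell,\\
\exp(-Dk^3),& n=2\ell .
\end{cases}
\]
In particular, none of these trajectories has an R-order greater than one.
\end{theorem}
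\begin{proof}
Summing \eqref{eq:balance} and using Lemma \ref{lem:res}, we obtain for $j\ge1$
\[
V_j+(n-2\ell)\sum_{i<j}\gamma_i\le Dj^2,\qquad L_j\le\sum_{i<j}\gamma_i+Dj .
\]
If $n>2\ell$, then $V_j\ge0$ gives $L_j\le Dj^2$. If $n=2\ell$, then $\gamma_j\le V_j\le Dj^2$, and so $L_j\le Dj^3$. The gradient $\g_k$ belongs to a cycle with index $j<k$, so \eqref{eq:within} gives the result.
\end{proof}

\begin{remark}
The exceptional null set is the same for all sequences of lengths. The theorem therefore covers every adaptive test for ending a cycle, including tests based on $[\alpha_k^L,\alpha_k^R]$, as long as the lengths stay at most $\ell$.
\end{remark}

\subsection{Analysis below the critical dimension}
Now let $n<2\ell$, and let all cycles have length $\ell$. Put
\[
T=T_\ell,\qquad q=\frac1{2\ell-1},\qquad\text{so that}\quad qN<1 .
\]
We shall compare the $N$ inverse branches of $T$ with the nonnegative $N\times N$ matrices $M_1,\dots,M_N$ given by
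\begin{equation}\label{eq:M}
(M_l\uu)_l=qu_l,\qquad (M_l\uu)_i=u_i+qu_l\quad(i\ne l).
\end{equation}
These matrices do not involve the eigenvalues. Their column sums are $1$ or $qN$, so $\|M_l\|_1\le1$.

A \emph{depth list} of $\z$ is a vector $\uu\in\mathbb R_+^N$ obtained by deleting one zero from $(d_1,\dots,d_n)$ and arranging the remaining entries in any order. Thus $\|\uu\|_1=V(\z)$. Sorting is nonexpansive in the maximum norm. Consequently, if two points differ by $O(t)$ in every coordinate, each depth list of one is within $O(t)$ of some depth list of the other.

\begin{lemma}\label{lem:back}
Let $\uu$ be a depth list of $\yy\in X$. The preimages of $\yy$ under $T$ can be labeled $\z^1,\dots,\z^N$ so that each $\z^l$ has a depth list $\uu^l$ with
\[
\|\uu^l-M_l\uu\|_1\le C\big(1+r(\z^l)\big).
\]
\end{lemma}
\begin{proof}
Use \eqref{eq:pre}, scaled so that $\max_iv_i=v_h=1$. We may index the entries of $\uu$ by $i\ne h$ in such a way that $u_i=\log(1/v_i)+O(1)$. It suffices to match the indices $l\ne h$ with the zeros of $F$ so that the preimage $\z$ matched with $l$ satisfies
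\begin{equation}\label{eq:goal}
z^{(l)}=q\log(1/v_l)+O(1+r(\z)),\qquad z^{(i)}=\log v_i+O(1+r(\z))\quad(i\ne l).
\end{equation}
Indeed, up to errors of this size, $l$ then has depth zero, $h$ has depth $qu_l$, and every other $i$ has depth $u_i+qu_l$.

Let $\eta=\Delta/3$ and $J_i=[\lambda_i-\eta,\lambda_i+\eta]$. Let $F_i$ be $F$ without its $i$th term. There is a constant $C_0$ such that, on $J_i$,
\[
|F_i|\le C_0,\qquad 0<F_i'\le C_0,\qquad\text{and}\qquad F_i'\ge1/C_0\ \text{ if } i\ne h .
\]
A point $a=\lambda_i\pm t$ with $0<t\le\eta$ is a zero of $F$ exactly when
\begin{equation}\label{eq:root}
\pm F_i(\lambda_i\pm t)=v_it^{1-2\ell}.
\end{equation}
By \eqref{eq:pre}, the corresponding preimage has
\begin{equation}\label{eq:rootz}
\delta(\z)=t,\qquad z^{(i)}=\log\big(|F_i(a)|/t\big),\qquad z^{(i')}=\log v_{i'}+O(1)\quad(i'\ne i).
\end{equation}
Call an index $l\ne h$ \emph{deep} if $v_l\le\eta^{2\ell}/C_0$.

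\textbf{Case 1}: $l$ is deep. The function
\[
\phi(t)=\max\{F_l(\lambda_l+t),\,-F_l(\lambda_l-t)\}
\]
is continuous and increasing on $[0,\eta]$, and $t/C_0\le\phi(t)\le C_0$. Hence $\phi(t)=v_lt^{1-2\ell}$ has a unique solution $t\in(0,\eta]$. It gives a zero $a\in J_l$ of $F$ with $|F_l(a)|=\phi(t)$, and no zero is closer to $\lambda_l$. We match $l$ with $a$. The intervals $J_l$ are disjoint, so different deep indices receive different zeros.

By \eqref{eq:rootz}, $z^{(l)}=\log(\phi(t)/t)\ge-\log C_0$, while the largest of the other coordinates is $O(1)$. Therefore
\[
\gamma(\z)=\log(\phi(t)/t)+O(1),\qquad r(\z)=|\log\phi(t)|+O(1).
\]
The equation for $t$ gives $\log(1/t)=q\log(\phi(t)/v_l)$. Thus
\[
z^{(l)}=q\log(1/v_l)+(1+q)\log\phi(t),
\]
and \eqref{eq:goal} holds.

\textbf{Case 2}: $l\ne h$ is not deep. There are as many such indices as unused zeros, and we match them in increasing order. Since $\log v_l=O(1)$, \eqref{eq:goal} follows from \eqref{eq:pre} once we show that every unused zero $a$ satisfies
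\begin{equation}\label{eq:unused}
|\log\delta(\z)|=O(1+r(\z)).
\end{equation}
This is clear if $a$ lies in no $J_i$. So let $a=\lambda_i\pm t\in J_i$. If $i=h$ or $i$ is not deep, then \eqref{eq:root} gives $t^{2\ell-1}\ge v_i/C_0\ge1/C$, and \eqref{eq:unused} holds.

Suppose that $i$ is deep. The zero $a'$ matched with $i$ satisfies $|a'-\lambda_i|\le t$. It lies on the other side of $\lambda_i$, because each spectral gap contains only one zero. By \eqref{eq:root}, $F_i(a)$ and $F_i(a')$ have opposite signs, so $|F_i(a)|\le2C_0t$. Now \eqref{eq:rootz} shows that all coordinates of $\z$ are at most $C$, while $z^{(h)}=O(1)$. If $\gamma(\z)$ exceeded a sufficiently large constant, $z^{(h)}$ would be the largest coordinate, and \eqref{eq:near} would contradict $|a-\lambda_h|\ge2\Delta/3$. Hence $\gamma(\z)=O(1)$, which gives \eqref{eq:unused}.
\end{proof}

For a word $\omega=(\omega_1,\dots,\omega_j)\in\{1,\dots,N\}^j$, define
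\begin{equation}\label{eq:P}
M_\omega=M_{\omega_1}\cdots M_{\omega_j},\quad \pi(\omega)=\mathbf 1^{\T}M_\omega,\quad s(\omega)=\max_i\pi_i(\omega),\quad P(\omega)=\frac{q^j}{\prod_i\pi_i(\omega)} .
\end{equation}
Appending the letter $l$ replaces $\pi_l$ by $q\sum_i\pi_i$ and leaves the other entries unchanged. It follows that $P(\omega l)/P(\omega)=\pi_l/\sum_i\pi_i$. Thus $P$ is the law of the following Markov chain:
\begin{quote}
Start from $\pi=(1,\dots,1)$. At each step, choose an index $l$ with probability proportional to $\pi_l$, and replace $\pi_l$ by $q\sum_i\pi_i$.
\end{quote}
For $q=1$, the matrices \eqref{eq:M} are those of the fully subtractive continued fraction algorithm \cite{Schweiger}. Measuring words by column sums is a standard device in that theory; see \cite{Kerckhoff}.

\begin{lemma}\label{lem:chain}
There is a constant $\chi=\chi(n,\ell)$ such that, for every $\varepsilon>0$,
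\begin{equation}\label{eq:ldp}
P\big\{\omega\in\{1,\dots,N\}^j:\ |\log s(\omega)+j\chi|>\varepsilon j\big\}
\end{equation}
tends to zero exponentially as $j\to\infty$. Moreover,
\begin{equation}\label{eq:chi}
\frac1N\log\frac{2\ell-1}{N}\le\chi\le\frac1N\log(2\ell-1).
\end{equation}
\end{lemma}
\begin{proof}
A new entry of $\pi$ lies between $qs$ and $qNs<s$, where $s$ is the maximum before the step. Hence the maximum never increases, and by induction
\begin{equation}\label{eq:bal}
q\,s(\omega)\le\pi_i(\omega)\le s(\omega),\qquad q^j\le s(\omega)\le1 .
\end{equation}
Multiplying by the nonnegative matrix $M_{\omega'}$ gives
\[
q\,s(\omega)\,\pi(\omega')\le\pi(\omega\omega')\le s(\omega)\,\pi(\omega')
\]
entrywise. Therefore
\begin{equation}\label{eq:quasi}
q\le\frac{s(\omega\omega')}{s(\omega)s(\omega')}\le1,\qquad q^N\le\frac{P(\omega\omega')}{P(\omega)P(\omega')}\le q^{-N}.
\end{equation}

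Regard $P$ as a measure on infinite words, and let $\mu$ be a weak limit point of the Ces\`aro averages of its shifts. Then $\mu$ is shift invariant, and $q^NP\le\mu\le q^{-N}P$ by \eqref{eq:quasi}. If $E$ is a shift invariant set, \eqref{eq:quasi} also gives $P(E\mid\omega_1,\dots,\omega_j)\ge q^NP(E)$ for all $j$. By martingale convergence, $P(E)$ is $0$ or $1$. So $\mu$ is ergodic. The function $\log s$ is subadditive by \eqref{eq:quasi}. Kingman's subadditive ergodic theorem \cite{Kingman} now shows that $-j^{-1}\log s(\omega_1,\dots,\omega_j)$ converges almost surely to a constant $\chi$. By \eqref{eq:bal}, the convergence also holds in $L^1(P)$.

To prove exponential decay, cut a word into blocks of length $B$, and put
\[
Y_i=\big|B^{-1}\log s(\text{block } i)+\chi\big| .
\]
These variables are bounded. Choose $B$ so large that $\mathbb E\,Y_1\le q^N\varepsilon/4$ and $|\log q|/B\le\varepsilon/4$. By \eqref{eq:quasi}, the conditional expectation of $Y_i$ given the earlier blocks is at most $\varepsilon/4$. By the Azuma--Hoeffding inequality, the average of the $Y_i$ exceeds $\varepsilon/2$ with exponentially small probability. Outside this event, \eqref{eq:quasi} gives
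\[
|\log s(\omega)+j\chi|\le\tfrac34\varepsilon j+O(B).
\]
This proves the claim about \eqref{eq:ldp}.

Finally, \eqref{eq:P} and \eqref{eq:bal} give
\[
-\log P(\omega)=j\log(2\ell-1)+N\log s(\omega)+O(1).
\]
The expectation of the left side is an entropy, so it lies in $[0,j\log N]$. Dividing by $j$ and letting $j\to\infty$ gives $0\le\log(2\ell-1)-N\chi\le\log N$, which is \eqref{eq:chi}.
\end{proof}

\begin{theorem}\label{thm:below}
Let $2\le n<2\ell$, and put $\tau(n,\ell)=e^{\chi(n,\ell)}$. For every $A$ with $n$ distinct eigenvalues and almost every $\x_1$, the method \eqref{eq:cycle} with cycle length $\ell$ converges and satisfies
\[
\lim_{k\to\infty}\big(-\log\|\g_k\|\big)^{1/k}=\tau(n,\ell)^{1/(\ell+\iota)},
\]
where
\begin{equation}\label{eq:tau}
1<\Big(\frac{2\ell-1}{n-1}\Big)^{1/(n-1)}\le\tau(n,\ell)\le(2\ell-1)^{1/(n-1)} .
\end{equation}
In particular, the convergence is R-superlinear.
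\end{theorem}
\begin{proof}
The bounds \eqref{eq:tau} restate \eqref{eq:chi}.

Fix $j\ge1$. Start from $\z_j$ and its increasing depth list $\uu_j$, and apply Lemma \ref{lem:back} backward along the trajectory. This produces letters $\omega_j,\dots,\omega_1$ and depth lists $\uu_i$ of $\z_i$ with
\begin{equation}\label{eq:pseudo}
\|\uu_{i-1}-M_{\omega_i}\uu_i\|_1\le C(1+r_{i-1}),\qquad 1\le i\le j .
\end{equation}
We break all ties by fixed rules, so that the word $\omega^{j}(\z_0)=(\omega_1,\dots,\omega_j)$ is a Borel function of $\z_0$. By construction, distinct preimages of a point under $T^j$ have distinct words. Thus $T^j$ is injective on each set $\{\omega^j=\omega\}$, and its Jacobian determinant has modulus $q^{-j}$. For every $t>0$, it follows that
\begin{equation}\label{eq:transfer}
\big|\{\z_0:\ \omega^j=\omega,\ s(\omega)V_j\le t\}\big|
\le q^j\,\big|\{V\le t/s(\omega)\}\big|
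\le\frac{Ct^Nq^j}{s(\omega)^N}\le Ct^NP(\omega).
\end{equation}
We use this estimate twice.

First, take $t=j^{-2}$ and sum over all words. The Borel--Cantelli lemma shows that, for almost every $\z_0$ and all large $j$,
\begin{equation}\label{eq:low}
s(\omega^j)V_j\ge j^{-2}.
\end{equation}

Second, \eqref{eq:bal}, \eqref{eq:pseudo}, the bound $\|M_l\|_1\le1$ and Lemma \ref{lem:res} give
\[
q\,s(\omega^j)V_j\le\|M_{\omega^j}\uu_j\|_1\le V_0+C\sum_{i<j}(1+r_i)\le Dj^2 .
\]
Hence, for almost every $\z_0$ and all large $j$,
\begin{equation}\label{eq:up}
s(\omega^j)V_j\le j^3 .
\end{equation}
Take $t=j^3$ in \eqref{eq:transfer} and sum over the words in \eqref{eq:ldp}. By Lemma \ref{lem:chain}, the result is summable in $j$. The Borel--Cantelli lemma and \eqref{eq:up}, applied for a sequence $\varepsilon\downarrow0$, show that $j^{-1}\log s(\omega^j)\to-\chi$ almost everywhere.

Together with \eqref{eq:low} and \eqref{eq:up}, this gives $V_j^{1/j}\to e^\chi>1$. Finally, Lemmas \ref{lem:cycle} and \ref{lem:res} give
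\[
|V_j-(2\ell-n)L_j|\le Dj^2 .
\]
Thus $L_j\to\infty$ and $L_j^{1/j}\to e^\chi$. A cycle has $\ell+\iota$ iterations, so \eqref{eq:within} completes the proof.
\end{proof}

\begin{remark}
For $n=2$, the bounds \eqref{eq:tau} coincide and give $\tau=2\ell-1$, in agreement with the explicit two-eigenvalue analysis of CSD in \cite{LW}. For larger $n$, the constant $\tau$ is the reciprocal of the decay factor of the Markov chain above. The condition number of $A$ affects only the error terms.
\end{remark}

\section{Truncated step sizes}\label{sec:trunc}
The cancellation in Property \ref{prop:vol} uses the fact that a cycle involves a single variable scalar, computed from its first gradient. The methods \eqref{eq:LR} and \eqref{eq:MLMR} do not have this form. One side of the balance \eqref{eq:balance} nevertheless holds for all of them.

A \emph{truncation rule of memory $m$} starts with $m$ arbitrary positive scalars. At each iteration $k>m$, it selects an index $j(k)$ and a scalar $\bar\alpha_k$ with
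\[
k-m<j(k)\le k+1,\qquad \bar\alpha_k\in[\alpha^L_{j(k)},\alpha^R_{j(k)}] .
\]
The choice $j(k)=k+1$ refers to the current gradient $\g_k$. The selection may depend on the history in any way. LEFT and RIGHT have memory one, ML and MR have memory two, and CSD has memory $\ell-1$. We write $\sigma_k=\sin\theta_{j(k)}$ and allow the scalar $\alpha_k$ used in \eqref{eq:gd} to differ slightly from $\bar\alpha_k$. In this section, constants may depend on $A$, on the fixed parameters, and on the first $m+1$ iterates.

\begin{lemma}\label{lem:trunc}
Suppose that $|\alpha_k/\bar\alpha_k-1|\le\sigma_k/2$ for all $k>m$, and that no gradient has a zero component. For $p>0$, put $\zeta_k=\dist(\alpha_k,\sigma(A))/\sigma_k^{p}$. Then, for all $K>m$,
\begin{equation}\label{eq:trunc}
\|\g_{K+1}\|^{\,n-p(m+1)}\ge C^{-K}\prod_{k=m+1}^K\zeta_k .
\end{equation}
\end{lemma}
\begin{proof}
We have $\alpha_j^L=\alpha_j^{BB1}/(1+\sin\theta_j)\ge\lambda_n/2$ and $\alpha_j^R\le2\lambda_1$. Hence $\alpha_k\in[\lambda_n/4,3\lambda_1]$ for $k>m$, and the matrices $I-\alpha_k^{-1}A$ are uniformly bounded.

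Let $j=j(k)$. By the definition of $\theta_j$ and by \eqref{eq:LR},
\[
\|(A-\alpha_j^{BB1}I)\g_{j-1}\|=\sigma_k\|A\g_{j-1}\|,\qquad |\alpha_k-\alpha_j^{BB1}|\le3\lambda_1\sigma_k .
\]
Therefore $\|(I-\alpha_k^{-1}A)\g_{j-1}\|\le C\sigma_k\|\g_{j-1}\|$. The iteration matrices commute, and $k-m\le j-1\le k$. Thus
\[
\|\g_{k+1}\|\le C\sigma_k\|\g_{k-m}\| .
\]
Multiplying these inequalities gives
\begin{equation}\label{eq:sines}
\prod_{k=m+1}^K\sigma_k\ge C^{-K}\prod_{i=0}^m\frac{\|\g_{K+1-i}\|}{\|\g_{1+i}\|}\ge C^{-K}\|\g_{K+1}\|^{m+1}.
\end{equation}
On the other hand, $\prod_i|1-\lambda_i/\alpha_k|\ge\dist(\alpha_k,\sigma(A))/C$, and so
\[
\|\g_{K+1}\|^n\ge\prod_{i=1}^n|g_{K+1}^{(i)}|\ge C^{-K}\prod_{k=m+1}^K\zeta_k\sigma_k^p .
\]
Inserting \eqref{eq:sines} proves \eqref{eq:trunc}.
\end{proof}

\begin{theorem}\label{thm:trunc}
Let $p\ge1$, $n>p(m+1)$ and $0<\varepsilon\le1/2$. Consider any truncation rule of memory $m$, and suppose that $\g_{m+1}$ has no zero component. Then
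\[
\liminf_{k\to\infty}\|\g_k\|^{1/k}>0
\]
in each of the following situations.
\begin{enumerate}
\item \emph{Random perturbation.} Here $\alpha_k=\bar\alpha_k(1+\xi_k\sigma_k^p)$, where $\xi_k$ is uniform on $[-\varepsilon,\varepsilon]$ and independent of the history and of the selection at iteration $k$. The conclusion holds almost surely, for every $A$.
\item \emph{Rounding.} Here $\alpha_k$ is a multiple of $h_k$ nearest to $\bar\alpha_k$, where $h_k$ is the largest integer power of two not exceeding $\varepsilon\bar\alpha_k\sigma_k^p$. The conclusion holds whenever the eigenvalues of $A$ avoid a fixed null subset of $\mathbb R$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both cases $|\alpha_k/\bar\alpha_k-1|\le\sigma_k/2$.

In the first case, $\alpha_k$ is conditionally uniform on an interval of length at least $\varepsilon\lambda_n\sigma_k^p$. So, almost surely, no component ever vanishes. Moreover, the conditional probability of $\zeta_k<t$ is at most $2nt/(\varepsilon\lambda_n)$. The conditional expectation of $\zeta_k^{-1/2}$ is therefore bounded by a constant $C_1$, and
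\[
\mathbb E\prod_{k=m+1}^K\zeta_k^{-1/2}\le C_1^K
\]
if we take $C_1\ge1$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $\prod_{k=m+1}^K\zeta_k\ge(2C_1)^{-2K}$ for all large $K$. Now apply \eqref{eq:trunc}.

In the second case, the Borel--Cantelli lemma shows that almost every real $\lambda$ has the following property. For each $\rho>1$ and $H>0$ there is $c>0$ such that $\dist(\lambda,h\mathbb Z)\ge ch^\rho$ for all integer powers of two $h\le H$. Suppose that all eigenvalues have this property, so that no component ever vanishes. Choose $\rho>1$ with $n>\rho p(m+1)$. Since $\varepsilon\lambda_n\sigma_k^p/4\le h_k\le\lambda_1$, we obtain
\[
\dist(\alpha_k,\sigma(A))\ge\sigma_k^{\rho p}/C .
\]
Lemma \ref{lem:trunc}, with $\rho p$ in place of $p$, completes the proof.
\end{proof}

\begin{remark}
Near an eigenvector, the BB scalars approximate the eigenvalue with error $O(\sin^2\theta)$. Perturbations with $p=2$ preserve this order of accuracy. The resulting bound $2(m+1)$ agrees with the exact-arithmetic threshold $2\ell$ of CSD, for which $m=\ell-1$. For ML and MR, Theorem \ref{thm:trunc} with $p=2$ applies as soon as $n\ge7$. By \eqref{eq:LR}, the LEFT and RIGHT scalars miss the eigenvalue by an amount of order $\sin\theta$. The corresponding exponent is $p=1$, and then the theorem applies as soon as $n\ge3$.
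\end{remark}

\begin{remark}
Lemma \ref{lem:trunc} also holds without any perturbation. Suppose that the exact ML or MR method converges R-superlinearly with $n\ge7$ nonvanishing components. Then, with $p=2$, the geometric mean of the numbers $\zeta_k$ must tend to zero. Such a trajectory therefore needs resonances of unbounded average depth.
\end{remark}

\section{Conclusions and Discussion}
For cyclic steepest descent and the restarted BB method on strictly convex quadratics, we have shown that $n=2\ell$ is the exact threshold for an R-order above one, from almost every starting point. Below the threshold, the order is independent of the spectrum.

The same count gives a reason for the sensitivity to dimension reported in \cite{Xu}. When one component leads by a logarithmic gap $\gamma$, a Rayleigh quotient lowers it by $2\gamma$. A rule of memory $m$ can repeat this at most $m+1$ times while the norm of the gradient falls by $\gamma$. Superlinear convergence requires all $n$ components to keep pace with the norm. Without resonances this is impossible for $n>2(m+1)$, however the truncation is designed. For the perturbed or rounded MR method of Theorem \ref{thm:trunc}, superlinear behavior in dimension ten can thus only be transient.

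Two questions remain open. For CSD with $n\ge2\ell$, Theorem \ref{thm:above} excludes every R-order above one, but we have not proved a linear lower bound in exact arithmetic. For the unperturbed ML and MR methods, we have not proved that the resonant starting points form a null set, and seven need not be the smallest dimension in which superlinear convergence is lost.

\end{document}
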